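# Self-trained Global Annealing: a polynomial-time guarantee and a provable advantage over tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Annealing (GA) cools a population of spin configurations using moves proposed by a neural network, which is retrained on that same population at every temperature. We analyze the complete procedure, with a finite population and finitely many gradient steps. We treat Hamiltonians of polynomial magnitude on $N$ binary spins and autoregressive networks with one trainable layer, such as the shallow MADE. We assume that the weights feeding each spin have total size $O(\log N)$ and that the second moments of the inputs are polynomially well conditioned. If such a network can represent every Gibbs measure of the schedule to a specified inverse-polynomial accuracy, we prove that GA samples and computes the free energy in polynomial time, whatever the barriers and the number of states. Local moves extend this to representation errors of order $\log N$, provided no metastable set has a small but non-negligible weight. This covers the Curie–Weiss model at every fixed temperature.

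As an application, GA is polynomial for the critical Ising model on the diamond hierarchical lattice. There, with single-spin updates, Parallel Tempering needs time $\exp(\Omega(N^{1/3}))$ to mix, and Population Annealing needs as long to estimate the free energies along its schedule. For a chain with strong bonds the separation is fully exponential. Finally, for zero-field Ising models with bounded local fields, we show that the critical slowing down of the training is set by the susceptibility.

## I. Introduction

### A. Setting and state-of-the-art

Sampling the Gibbs measure

$$\pi_\beta(\sigma)=\frac{e^{-\beta H(\sigma)}}{Z(\beta)},\qquad \sigma\in\{\pm1\}^N, \tag{1}$$

is difficult when free-energy barriers divide the configurations into many states. The standard remedies are Parallel Tempering (PT) [1] and Population Annealing (PA) [2]. Global Annealing [3] instead fits a generative network to the current population and uses it to propose whole configurations at the next temperature.

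Del Bono, Ricci-Tersenghi and Zamponi [4] solved one temperature step of GA for the Curie–Weiss model with a shallow MADE [5]. They argued that the network moves the system between states, while local moves equilibrate it within a state. They also found that training slows down at criticality exactly as local dynamics does, and asked whether this is general. Later they reported a numerical advantage of GA in ground-state search, and pointed out that its effectiveness for sampling remains open [6]. Negative numerical results on hard problems appear in Ref. [7].

The main theoretical obstacle is feedback. The network is trained on data that it helped to produce, so a region missed once may never be recovered, and errors could be amplified at each temperature. Convergence has been analyzed for idealized adaptive schemes [8,9]; see also Ref. [10] and the review [11]. Polynomial guarantees for multimodal targets are known when equilibrium data are supplied [12]. For PT and PA they require that no important state has an exponentially small weight at higher temperature [13,14]. To our knowledge, there is no polynomial-time guarantee for the complete GA procedure, and no proof that it can outperform these methods.

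Our argument builds on three earlier ideas:

- Jerrum, Sinclair and Vigoda [15] refine approximate weights by sampling along an annealing schedule.
- Logistic regression identifies Ising parameters because its inputs are nondegenerate [16], and such parameters can be learned even from metastable samples [17].
- Refitting a factorized model to a Boltzmann-selected population is the basis of the algorithm of Ref. [18].

### B. Summary of results and outline of the work

All results concern autoregressive networks with one trainable layer and bounded weights.

- **Self-training matches perfect training** (Sec. IV A, Theorem 1). Suppose that the inputs are nondegenerate and that the perfectly trained network covers the Gibbs measure, up to light sets from which local moves escape. Then the self-trained network stays within a factor $e$ of it on *every* configuration. For weights of size $O(\log N)$ and polynomially conditioned inputs, the total cost is $\mathrm{poly}(N)\,e^{O(\epsilon/p)}$. Here $\epsilon$ is the best Kullback–Leibler (KL) error of the architecture, and $p$ is the weight of the lightest non-negligible metastable set.
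- **GA can beat single-spin PT and PA, for every choice of their temperatures** (Sec. IV B, Theorem 2). The separation is polynomial versus $\exp(\Omega(N^{1/3}))$ on the critical hierarchical lattice, which has unbounded degrees. It is polynomial versus $\exp(\Omega(N))$ on a chain with couplings of size up to $N$. The lower bounds concern the mixing time of PT and the free-energy estimates of PA.
- **A randomly ordered shallow MADE has $\epsilon=O(\log N)$ for every dense Ising model with bounded fields, at fixed temperature** (Sec. IV C, Theorem 3). As a result, the whole annealing of the Curie–Weiss model is polynomial. For general Hamiltonians, $\epsilon=O(\log N)$ alone does not suffice (Proposition 2).
- **Training slows down as the susceptibility** for zero-field Ising models with bounded local fields (Sec. III A, Proposition 1). The equality of exponents found in Ref. [4] therefore fails in two dimensions.

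Section II defines the algorithms. Section III analyzes the training and a single temperature step. Section IV combines them and gives the applications, and Sec. V discusses the limitations.

## II. Background

### A. Models and local moves

The Hamiltonian $H$ is any real function on $\{\pm1\}^N$. GA uses the schedule $\beta_k=k\Delta\beta$, $k=0,\dots,L$, with $\Delta\beta\,(\max H-\min H)\le1$. We write $\pi_k=\pi_{\beta_k}$ and $Z_k=Z(\beta_k)$, and denote expectations by $\pi[g]$. The choice of step gives

$$e^{-1}\le \pi_{k+1}(\sigma)/\pi_k(\sigma)\le e . \tag{2}$$

A *local step* does nothing with probability $1/2$. Otherwise it attempts a Metropolis flip of a uniformly chosen spin. Its kernel $P_\beta$ is reversible, with spectrum in $[0,1]$. The equilibrium flow out of a set $A$ is

$$Q_\beta(A)=\sum_{\sigma\in A,\ \sigma'\notin A}\pi_\beta(\sigma)P_\beta(\sigma,\sigma')=Q_\beta(A^c).$$

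Informally, $A$ is metastable if $Q_\beta(A)/\pi_\beta(A)$ is very small.

### B. The MADE architecture

We consider networks of the form

$$q_w(\sigma)=\prod_{i=1}^N\frac{e^{\sigma_i z_i}}{2\cosh z_i},\qquad z_i=w_i\cdot\phi_i(\sigma_1,\dots,\sigma_{i-1}),\qquad \|w_i\|_1\le\Lambda, \tag{3}$$

with $\Lambda\ge1$. Each $\phi_i$ is a fixed vector of at most $d$ inputs with values in $[-1,1]$. The *shallow MADE* has $\phi_i=(1,\sigma_1,\dots,\sigma_{i-1})$. The shared-weight network of Ref. [4] has the single input $\phi_i=\frac1{i-1}\sum_{j<i}\sigma_j$, and we set $\phi_1=1$.

The loss of row $i$ is $\ell_i(w_i;\sigma)=\log(2\cosh z_i)-\sigma_iz_i$. Its derivatives are

$$\nabla\ell_i=(\tanh z_i-\sigma_i)\phi_i,\qquad \nabla^2\ell_i=\operatorname{sech}^2(z_i)\,\phi_i\phi_i^{\mathsf T}. \tag{4}$$

The *perfectly trained* network $q_k^*$ minimizes the cross entropy $\sum_i\pi_k[\ell_i]$ within the class (3). The representation error is

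$$\epsilon=\max_k \mathrm{KL}(\pi_k\,\|\,q_k^*).$$

### C. Algorithms

#### 1. The Global Annealing procedure

GA starts from $M$ independent uniform configurations, zero weights and $\hat Z_0=2^N$. Let $\hat\pi_k$ be the empirical distribution of the population at $\beta_k$. For $k=0,\dots,L-1$, it does the following.

1. **Train.** Starting from the current weights, make $\theta_{\rm train}$ steps of projected gradient descent on each $\hat\pi_k[\ell_i]$, with learning rate $1/d$. Round the weights toward zero to multiples of $1/(6Nd)$, and call the resulting network $q_k$.
2. **Cool.** Set $\hat Z_{k+1}=\hat Z_k\,\hat\pi_k[e^{-\Delta\beta H}]$ and pass to $\beta_{k+1}$.
3. **Move.** Apply $\theta_{\rm global}$ rounds to each configuration. A round is one global move followed by $\theta_{\rm local}\ge1$ local steps. The global move draws $\sigma'\sim q_k$ and accepts it with probability
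$$\min\Big\{1,\frac{\pi_{k+1}(\sigma')\,q_k(\sigma)}{\pi_{k+1}(\sigma)\,q_k(\sigma')}\Big\}.$$

This is Algorithm 1 of Ref. [4], with bounded finite-precision weights, lazy local steps and a free-energy estimate. The same population is used throughout. We count arithmetic operations and evaluations of $H$ and $\phi_i$ at unit cost.

#### 2. Parallel Tempering and Population Annealing

PT keeps one replica at each of an arbitrary finite set of nonnegative inverse temperatures, including the target. It applies local steps and Metropolis swaps, in an order that does not depend on the configurations.

PA starts from $M$ uniform configurations and follows an arbitrary fixed schedule from $\beta=0$ to the target. At each temperature change it updates $\hat Z$ as above. It then resamples $M$ configurations, with expected multiplicities proportional to $e^{-(\beta_{k+1}-\beta_k)H}$, and applies a prescribed number of local steps to each.

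## III. Methods

We use three conditions, with parameters $\kappa\ge1$, $b\ge0$, $p\in(0,1/2]$ and $\gamma\in(0,1]$. Given an accuracy $\delta\in(0,1)$, set

$$\mu=\frac{e^{-2\Lambda}}{2\kappa},\qquad \eta=\min\Big\{\frac{\delta}{6L},\frac{\mu}{12Nd}\Big\},\qquad s=\Big(\frac{\eta}{8L}\Big)^2. \tag{5}$$

- **(A) Nondegenerate inputs.** $\pi_k[\phi_i\phi_i^{\mathsf T}]\succeq\kappa^{-1}I$ for all $i$ and all $k<L$.
- **(B) Coverage.** $\pi_k\big(q_k^*<e^{-b}\pi_k\big)\le p/6$ for all $k<L$.
- **(C) Light sets are not metastable.** For $k\ge1$, every $A$ with $s\le\pi_k(A)<p$ has $Q_{\beta_k}(A)\ge\gamma\,\pi_k(A)$.

None of them refers to the data or weights that GA actually produces. Condition (C) is empty when $p=s$.

Condition (B) always holds with

$$b=1+6\epsilon/p. \tag{6}$$

Indeed, with $r=q_k^*/\pi_k$, the nonnegative function $r-1-\log r$ has mean at most $\epsilon$ and exceeds $b-1$ wherever $r<e^{-b}$.

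For the shallow MADE, (A) holds whenever one spin flip changes $\beta_LH$ by at most $2\lambda$, with

$$\kappa=5N^2\cosh^2\lambda. \tag{7}$$

To see this, let $E=\pi_k[(u_0+u\cdot\sigma)^2]$. Conditioning on all spins but $\sigma_j$ gives $|u_j|\le\sqrt E\cosh\lambda$. Then $|u_0|\le\sqrt E+\|u\|_1\le2N\sqrt E\cosh\lambda$, and summing the squares gives (7).

### A. Analysis of the training

#### 1. Stability of the weights

Accuracy on polynomially many averages forces accuracy on every configuration, including those in states that the population has never visited.

Let $w_i^*$ be the weights of $q_k^*$. Let $\mathcal T_k$ consist of the entries of $\phi_i\phi_i^{\mathsf T}$ and of $\frac12\nabla\ell_i(w_i^*;\cdot)$, for all $i$. These are at most $2Nd^2$ fixed functions with values in $[-1,1]$.

**Lemma 1.** *Assume (A) and $\theta_{\rm train}\ge(d/\mu)\log(12N\Lambda\sqrt d)$. If $|\hat\pi_k[g]-\pi_k[g]|\le\eta$ for all $g\in\mathcal T_k$, then $e^{-1}\le q_k(\sigma)/q_k^*(\sigma)\le e$ for every $\sigma$.*

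*Proof.* Fix a row $i$ and put $F=\pi_k[\ell_i]$ and $\hat F=\hat\pi_k[\ell_i]$. The empirical and exact second-moment matrices differ in operator norm by at most $d\eta\le1/(2\kappa)$. By (4), the Hessian of $\hat F$ therefore lies between $\mu I$ and $dI$ on the ball $\|w_i\|_1\le\Lambda$.

Let $\hat w$ minimize $\hat F$ on the ball, and set $\Delta=\hat w-w_i^*$. Optimality gives $\nabla\hat F(\hat w)\cdot\Delta\le0\le\nabla F(w_i^*)\cdot\Delta$. Hence

$$\frac\mu d\|\Delta\|_1^2\le\big(\nabla\hat F(\hat w)-\nabla\hat F(w_i^*)\big)\cdot\Delta\le\big(\nabla F(w_i^*)-\nabla\hat F(w_i^*)\big)\cdot\Delta\le2\eta\|\Delta\|_1,$$

so $\|\Delta\|_1\le1/(6N)$.

A projected gradient step fixes $\hat w$ and contracts Euclidean distances by $1-\mu/d$. The last iterate is thus within $\ell_1$ distance $2\Lambda\sqrt d\,e^{-\mu\theta_{\rm train}/d}\le1/(6N)$ of $\hat w$. Rounding adds at most $1/(6N)$.

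Each $z_i$ is therefore within $1/(2N)$ of its perfectly trained value, for every $\sigma$. Since $\ell_i$ is 2-Lipschitz in $z_i$, we get $|\log q_k-\log q_k^*|\le1$. ∎

#### 2. Training dynamics

For Ising models the speed of gradient descent can be determined up to constants. Let $C=\pi_\beta[\sigma\sigma^{\mathsf T}]$, and let the susceptibility $\chi$ be its largest eigenvalue.

**Proposition 1.** *Let $H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with $\beta\sum_j|J_{ij}|\le\lambda$ for all $i$. For the shallow MADE, in any order and at any weights allowed by (3), the Hessian of the cross entropy has smallest eigenvalue in $[c,1]$ and largest eigenvalue in $[c\chi,\chi]$. Here $c>0$ depends only on $\lambda$ and $\Lambda$.*

*Proof.* Let $h_j=\beta\sum_lJ_{jl}\sigma_l$ and $\xi_j=\sigma_j-\tanh h_j$. Then $\xi_j$ is orthogonal to every function that does not depend on $\sigma_j$. It follows that

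$$\pi_\beta[(u\cdot\xi)(u\cdot\sigma)]=\sum_ju_j^2\,\pi_\beta[\operatorname{sech}^2h_j]\ge\|u\|_2^2\operatorname{sech}^2\lambda .$$

We have $\pi_\beta[\xi_j^2]\le1$. For $l\ne j$, the variable $\xi_l$ is within $\beta|J_{jl}|$ of a function independent of $\sigma_j$, so $|\pi_\beta[\xi_j\xi_l]|\le\beta|J_{jl}|$. Thus $\pi_\beta[(u\cdot\xi)^2]\le(1+\lambda)\|u\|_2^2$. The Cauchy–Schwarz inequality now gives $C\succeq(1+\lambda)^{-1}\operatorname{sech}^4\lambda\;I$.

The Hessian is block diagonal, and the spins have zero mean. By (4), block $i$ lies between $\operatorname{sech}^2\Lambda\,(1\oplus C_{<i})$ and $1\oplus C_{<i}$, where $C_{<i}$ is the restriction of $C$ to the first $i-1$ spins. Finally, $C\succeq0$ has unit diagonal, so $\chi\le\|C_{<N}\|+1$ and $\|1\oplus C_{<N}\|\ge\chi/2$. ∎

With learning rate $1/\chi$, projected gradient descent on the cross entropy thus contracts by $1-c/\chi$ per step. Near an interior minimum, the linearized iteration has spectral radius at least $1-2/(c\chi)$ for any single learning rate. The training timescale is therefore of order $\chi\le N$, even in glassy phases.

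For the critical Curie–Weiss model, $\chi\asymp\sqrt N$ is the slowdown factor found in Ref. [4]. The relaxation time of local dynamics, in sweeps, is always at least of order $\chi$ [19], but it can be larger. For the critical Ising model on an $n\times n$ torus, $\chi\asymp n^{7/4}$, whereas the relaxation time is $\Omega(n^2/\log^2n)$ for odd $n$ [20]. Training and local dynamics thus have different exponents in general. For linear diffusion models of a Gaussian field, where the two exponents coincide, the role of the covariance was identified in Ref. [21].

### B. Analysis of one temperature step

Set $\Gamma=\min\{\gamma,\ e^{-b-2}/8\}$. The next proof uses the $s$-conductance method of Lovász and Simonovits [22]. Local moves handle the light sets and the network handles the heavy ones.

**Lemma 2.** *Assume (B) and (C), and let $q\ge q_k^*/e$ be a fixed network. Start from $\pi_k$ and apply $\theta_{\rm global}\ge5\Gamma^{-2}\log(2/s)$ rounds at $\beta_{k+1}$, with proposals from $q$. The resulting law is within total variation distance $2\sqrt s$ of $\pi_{k+1}$.*

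*Proof.* Write $\pi=\pi_{k+1}$, $P=P_{\beta_{k+1}}$ and $r=q/\pi$. Up to a nonnegative diagonal term from rejections, the global kernel $G$ satisfies

$$\pi(\sigma)G(\sigma,\sigma')=\pi(\sigma)\pi(\sigma')\min\{r(\sigma),r(\sigma')\}. \tag{8}$$

Since $\min\{r,r'\}=\int_0^\infty\mathbf 1_{r>t}\mathbf 1_{r'>t}\,dt$, the reversible kernel $G$ has spectrum in $[0,1]$. Let $W(\sigma,\sigma')=\pi(\sigma)(G+P)(\sigma,\sigma')$, and let $W(A)$ be the corresponding flow out of $A$.

*Step 1: flow.* The set $B=\{q_k^*<e^{-b}\pi_k\}$ has $\pi(B)\le ep/6\le p/2$, by (2) and (B). Outside $B$ we have $r\ge e^{-b-2}$. If $p\le\pi(A)\le1/2$, then (8) gives

$$W(A)\ge e^{-b-2}\,\pi(A\setminus B)\,\pi(A^c\setminus B)\ge e^{-b-2}\,\pi(A)/8 .$$

Together with (C), this yields

$$\pi(A)\le W(A)/\Gamma+s\qquad\text{whenever }\pi(A)\le1/2. \tag{9}$$

*Step 2: variance.* Define $\mathcal E(u)=\frac12\sum W(\sigma,\sigma')(u(\sigma)-u(\sigma'))^2$. Let $0\le u\le e$, and let $f$ be the positive or the negative part of $u$ minus a median of $u$. Apply (9) to the sets $\{f^2>t\}$ and integrate over $0<t<\|f\|_\infty^2$:

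$$\pi[f^2]\le\frac1{2\Gamma}\sum W(\sigma,\sigma')\,|f(\sigma)^2-f(\sigma')^2|+s\|f\|_\infty^2\le\frac2\Gamma\sqrt{\mathcal E(f)\,\pi[f^2]}+s\|f\|_\infty^2 .$$

The second inequality is Cauchy–Schwarz, with $\sum_{\sigma'}W(\sigma,\sigma')=2\pi(\sigma)$. It follows that $\pi[f^2]\le4\Gamma^{-2}\mathcal E(f)+2s\|f\|_\infty^2$. Adding the bounds for the two parts gives

$$\operatorname{Var}_\pi u\le4\Gamma^{-2}\mathcal E(u)+2e^2s. \tag{10}$$

*Step 3: alternation.* By reversibility, one round maps a density $u$ relative to $\pi$ first to $v=Gu$ and then to $u'=P^{\theta_{\rm local}}v$. The initial density lies in $[0,e]$ and has variance less than 2. All later densities also lie in $[0,e]$.

For $x\in[0,1]$ we have $1-x^2\ge x^2(1-x)$ and $1-x^{2\theta_{\rm local}}\ge1-x$. Applying these to the spectra of $G$ and $P$, respectively, gives

$$\operatorname{Var}u-\operatorname{Var}u'\ge\langle v,(I-G)v\rangle_\pi+\langle v,(I-P)v\rangle_\pi=\mathcal E(v).$$

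By (10) and $\operatorname{Var}v\ge\operatorname{Var}u'$, the right side is at least $\frac{\Gamma^2}4(\operatorname{Var}u'-2e^2s)$. After $t$ rounds the variance is therefore at most $2e^2s+2(1+\Gamma^2/4)^{-t}$. For $t=\theta_{\rm global}$ this is at most $16s$. The total variation distance is at most half the square root of the variance. ∎

## IV. Results

### A. Self-trained MADE

**Theorem 1.** *Assume (A), (B) and (C). Run GA with $\theta_{\rm train}$ and $\theta_{\rm global}$ as in Lemmas 1 and 2, and with*

$$M\ge\frac8{\eta^2}\Big[LNd\log(13Nd\Lambda)+\log\frac{8(L+1)Nd^2}{\delta}\Big]. \tag{11}$$

*Then each final configuration has a law within total variation distance $2\delta$ of $\pi_L$. Moreover, with probability at least $1-\delta$:*

1. *$e^{-1}\le q_k(\sigma)/q_k^*(\sigma)\le e$ for all $k<L$ and all $\sigma$;*
2. *$|\log\hat Z_k-\log Z_k|\le\delta$ for all $k\le L$.*

*With the smallest allowed $M$, $\theta_{\rm train}$ and $\theta_{\rm global}$, and with $\theta_{\rm local}\le N$, the total cost is polynomial in $N,d,L,\kappa,e^\Lambda,e^b,1/\gamma$ and $1/\delta$.*

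*Proof.* The configurations are dependent, because all of them influence the networks. We handle this by controlling all relevant sequences of networks at once.

Give each member of the population an independent seed, containing its initial state and all its future random numbers. Its state at $\beta_k$ is a deterministic function of its seed and of the networks $(q_0,\dots,q_{k-1})$. Call a sequence of rounded networks *good* if $q_j\ge q_j^*/e$ for every $j$.

For a fixed good sequence, the $M$ states at $\beta_k$ are independent, with a common law $\nu_k$. Markov kernels do not increase total variation, so Lemma 2 gives

$$\|\nu_{j+1}-\pi_{j+1}\|_{\rm TV}\le\|\nu_j-\pi_j\|_{\rm TV}+2\sqrt s .$$

Hence $\|\nu_k-\pi_k\|_{\rm TV}\le2L\sqrt s=\eta/4$. Let $g$ be a fixed function with values in $[-1,1]$. Then $|\nu_k[g]-\pi_k[g]|\le\eta/2$. By Hoeffding's inequality, the population average of $g$ is within $\eta$ of $\pi_k[g]$, except with probability $2e^{-M\eta^2/8}$.

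Fix a set $A$. At stage $k$, consider the functions in $\mathcal T_k$ (none if $k=L$), together with $\mathbf 1_A$ and $g_0=e^{-\Delta\beta(H-\min H)}$. There are at most $4Nd^2$ of them. Each rounded weight takes at most $13Nd\Lambda$ values, so there are at most $(13Nd\Lambda)^{LNd}$ sequences of each length. By (11) and a union bound, the following event has probability at least $1-\delta$: all these averages are accurate to $\eta$, at every stage and for every good sequence.

On this event, the sequence that GA actually produces is good, by induction. The empty sequence is good. If $(q_0,\dots,q_{k-1})$ is good, then the actual population satisfies the hypothesis of Lemma 1. So $q_k$ satisfies statement 1, and the extended sequence is good.

Since $g_0\ge1/e$, each factor of $\hat Z_k$ has relative error at most $e\eta\le1/2$. The error in $\log\hat Z_k$ is then at most $2eL\eta\le\delta$, which is statement 2.

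Finally, the population is exchangeable. A given member therefore ends in $A$ with probability $\mathbb E\,\hat\pi_L(A)$, which is within $\eta+\delta\le2\delta$ of $\pi_L(A)$. The set $A$ was arbitrary. ∎

Inserting (6) gives a criterion in terms of the representation error.

**Corollary 1.** *Assume (A), with $d,L,\kappa,e^\Lambda$ and $1/\delta$ polynomial in $N$. Then GA achieves the conclusions of Theorem 1 in polynomial time in each of these cases:*

- *$\epsilon\le s$, with no assumption on the local dynamics;*
- *(C) holds with $1/\gamma$ polynomial, and $\epsilon/p=O(\log N)$.*

For the first case, take $p=s$, $\gamma=1$ and $b=7$. The second case makes the division of labor proposed in Ref. [4] quantitative. Local moves raise the tolerated error from an inverse polynomial to $p\log N$.

### B. Comparison with Parallel Tempering and Population Annealing

We consider two zero-field ferromagnets.

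**The diamond hierarchical lattice** [23]. The graph $\mathcal G_0$ is a single edge. The graph $\mathcal G_n$ is obtained by replacing each edge of $\mathcal G_{n-1}$ by two parallel paths of length two. Each new vertex has *generation* $n$, and the ends of the replaced edge are its *parents*. There are $4^n$ edges and $N=\frac23(4^n+2)$ vertices, and all couplings equal 1. The target is the critical point $\beta_c\in(0.6,0.61)$, the positive fixed point of $\mathcal R(K)=\log\cosh2K$. GA uses the fully connected shallow MADE, with the spins ordered by generation and $\Lambda=2$.

**The alternating chain.** This is an open chain of $N=2m+2$ spins with couplings $N,1,N,\dots,1,N$. The target is $\beta=1$. GA uses the inputs $\phi_1=1$ and $\phi_i=\sigma_{i-1}$, with $\Lambda=\log N$.

**Theorem 2.** *There is $c>0$ such that the following holds for large $N$. Set $t_N=\exp(cN^{1/3})$ for the hierarchical lattice and $t_N=\exp(cN)$ for the chain.*

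1. *GA achieves the conclusions of Theorem 1 in time polynomial in $N$ and $1/\delta$. With probability at least $1-\delta$, global moves with its last network converge to the target from every initial state, at a rate independent of $N$.*
2. *PT, with any set of temperatures, has an initial state from which the target replica is still at total variation distance at least $1-1/t_N$ from equilibrium after $\lfloor t_N\rfloor$ local steps.*
3. *Run PA with any fixed schedule, at most $t_N$ configurations and at most $t_N$ local steps in total. With probability at least $1-1/t_N$, it returns $\hat Z_k<Z_k/t_N$ at some temperature of its schedule.*

#### 1. Global Annealing

On the hierarchical lattice, summing over the youngest generation replaces the coupling $K$ by $\mathcal R(K)$. The marginal on $\mathcal G_g$ is therefore an Ising model with coupling $K_g=\mathcal R^{n-g}(\beta)$. Since $\mathcal R$ is convex and vanishes at zero, $K_g\le\beta_c$ for all $\beta\le\beta_c$.

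Given the older spins, those of generation $g$ are independent. Each has field $K_g(\sigma_a+\sigma_{a'})$, where $a$ and $a'$ are its parents. The first two spins have fields $0$ and $K_0\sigma_1$. Thus $\epsilon=0$.

To check (A), note that

$$\tanh\big(K(\sigma_a+\sigma_{a'})\big)=\tfrac12\tanh(2K)\,(\sigma_a+\sigma_{a'}).$$

The vector of conditional means given the preceding spins is therefore $B\sigma$, where $B$ is strictly lower triangular and its rows have Euclidean norm at most 1. The entries of $(I-B)\sigma$ are orthogonal, with variances at least $\operatorname{sech}^22$. Since $\|I-B\|\le2\sqrt N$ and the spins have zero mean, (A) holds with $\kappa=4N\cosh^22$. We can take $L=O(N)$, so Theorem 1 applies with $p=s$, $\gamma=1$ and $b=0$.

On the chain, $\kappa=1$ and $L=O(N^2)$. The bond variables $\sigma_{i-1}\sigma_i$ are independent, and the optimal weight for a bond of coupling $J$ is $\min\{\beta J,\Lambda\}$. Truncating a weight at $\log N$ multiplies each probability of that bond by at least $1-N^{-2}$. Hence $q_k^*\ge(1-N^{-2})^N\pi_k\ge\pi_k/e$, and Theorem 1 applies with $p=s$, $\gamma=1$ and $b=1$.

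In both models, Theorem 1 and (2) give $q_{L-1}\ge e^{-3}\pi_L$. By (8), $G(\sigma,\cdot)\ge e^{-3}\pi_L$ for every $\sigma$. Each global move thus contracts total variation by $1-e^{-3}$, which completes the proof of statement 1.

#### 2. A bottleneck at all temperatures

The obstruction to tempering is a set that is rare while it is still accessible and dominant after it has become inaccessible. For PT, this mechanism is due to Refs. [13,24].

**Lemma 3.** *Let $\beta_*$ be the target. Suppose that a set $A$ satisfies*

$$\pi_0(A)\le\rho,\qquad\pi_{\beta_*}(A^c)\le\rho,\qquad Q_\beta(A)\le\rho\,\pi_\beta(A^c)\quad\text{for all }\beta\ge0. \tag{12}$$

*Let $t$ be the total number of local steps. From some initial state, PT has error at least $1-(t+1)\rho$ in total variation. For PA, the probability that $\hat Z_k\ge\sqrt\rho\,Z_k$ for all $k$ is at most $(M+t+1)\sqrt\rho$.*

*Proof.* Start PT from the product of the measures $\pi_\beta(\cdot\mid A^c)$, and kill it when any replica enters $A$. Every move preserves the unconditioned product measure, so the surviving law stays pointwise below the initial one. Swaps never kill, and each local step kills with probability at most $\rho$. The target replica therefore ends in $A$ with probability at most $t\rho$. By averaging, the same holds for some deterministic start.

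For PA we use the standard identity

$$\mathbb E\big[\hat Z_k\,\hat\pi[g]\big]=Z_k\,\pi_k[g],$$

where $\hat\pi$ is the population after any number of local steps per configuration at $\beta_k$. It holds at $\beta=0$, is preserved by local steps, and passes from $k$ to $k+1$ under reweighting and resampling.

When every configuration makes one step, the expectation of $\hat Z_k/Z_k$ times the number of entries into $A$ is thus $MQ_{\beta_k}(A)\le M\rho$. By Markov's inequality, the probability that an entry ever occurs while $\hat Z_k\ge\sqrt\rho\,Z_k$ is at most $t\sqrt\rho$. The initial population meets $A$ with probability at most $M\rho$.

If the population never meets $A$, it ends with $\hat\pi(A^c)=1$. By the identity with $g=\mathbf 1_{A^c}$, this occurs together with a final estimate $\hat Z\ge\sqrt\rho\,Z(\beta_*)$ with probability at most $\sqrt\rho$. ∎

To prove statements 2 and 3, it now suffices to verify (12) with $\rho=\exp(-\Omega(N^{1/3}))$ and $\rho=\exp(-\Omega(N))$ for the two models, and to choose $c$ so that $t_N\le\rho^{-1/5}$.

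#### 3. The hierarchical lattice

Let $g=\lfloor n/3\rfloor$ and $m=4^g\asymp N^{1/3}$. Call the vertices of $\mathcal G_g$ *hubs*. Degrees double at each generation, so every hub has degree at least $2^{n-g}\ge m$ in $\mathcal G_n$. Let $S$ be the sum of $\sigma_a\sigma_{a'}$ over the $m$ edges of $\mathcal G_g$, and set $A=\{S\ge m/4\}$.

*High temperature.* Under the uniform measure, condition on $\mathcal G_{g-1}$. Then $S$ is a sum of $m/2$ independent centered terms in $[-2,2]$, so $\pi_0(A)\le e^{-m/64}$.

For $\beta\le1/4$, the bound $\mathcal R(K)\le2K^2$ gives $K_g\le1/128$ when $n$ is large. By Jensen's inequality, the hub marginal has density at most $e^{K_gm}$ relative to the uniform measure. Thus $\pi_\beta(A)\le e^{-m/128}$, and

$$Q_\beta(A)\le\pi_\beta(A)\le2e^{-m/128}\,\pi_\beta(A^c).$$

*Critical point.* Here $K_g=\beta_c$. All terms of the high-temperature expansion are nonnegative, so $\pi_0[e^{\beta_cS}]\ge(\cosh\beta_c)^m$. Therefore

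$$\pi_{\beta_c}(A^c)\le\big(e^{\beta_c/4}/\cosh\beta_c\big)^m\le e^{-m/64}.$$

*Frozen hubs.* Let $\beta\ge1/4$, and condition on all spins of $\mathcal G_{n-2}$, which include the hubs. A hub $v$ of degree $D$ has $D/2$ neighbors $u$ in $\mathcal G_{n-1}$. Their spins are conditionally independent, and each equals $\sigma_v$ with probability at least $1/2$.

Each edge $(v,u)$ produces two neighbors $x$ of $v$ in $\mathcal G_n$. The mean of $\sigma_v\sigma_x$ is $\tanh2\beta$ if $\sigma_u=\sigma_v$, and zero otherwise. Hence $Y=\sigma_v\sum_{x\sim v}\sigma_x$ is a sum of $D/2$ independent terms in $[-2,2]$, each with mean at least $\tanh(1/2)>0.4$.

Hoeffding's inequality gives $\mathbb P(Y\le D/10)\le e^{-D/400}$. When $Y>D/10$, a flip of $v$ is accepted with probability $e^{-2\beta Y}\le e^{-D/20}$. These bounds hold for all values of the hubs. Since $A$ depends only on the hubs, entering it requires a hub flip, and so $Q_\beta(A)\le2e^{-m/400}\,\pi_\beta(A^c)$.

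Thus (12) holds with $\rho=2e^{-m/400}$.

#### 4. The alternating chain

Let $S$ be the sum of the $m$ weak bond variables, which are independent with mean $\tanh\beta$. Set $A=\{S\ge m/2\}$. Hoeffding's inequality gives $\pi_\beta(A)\le e^{-m/32}$ for $\beta\le1/4$. Since $\tanh1>3/4$, it also gives $\pi_\beta(A^c)\le e^{-m/32}$ at $\beta=1$.

For $\beta\ge1/4$, condition on the weak bonds. Each spin touches one strong bond, which is broken with probability at most $e^{-N/2}$. If that bond is not broken, a flip of the spin is accepted with probability at most $e^{-(N-1)/2}$. Thus (12) holds with $\rho=2e^{-m/32}$, and Theorem 2 is proved. ∎

### C. Mean-field models

We now turn to models for which the network is only approximate, so that local moves enter the guarantee. Dense Ising models can be sampled by other means [25]. The question here is whether GA samples them.

**Theorem 3.** *Let $H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i$, with $|J_{ij}|\le1/N$ and $|h_i|\le1$. Fix the target $\beta_L>0$, and take $L=\lceil3\beta_LN\rceil$ and $\Lambda=\max\{1,2\beta_L\}$.*

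1. *With probability $1-O(1/N)$ over a uniformly random order of the spins, the shallow MADE has $\epsilon=O(\log N)$. For such an order, GA is polynomial whenever (C) holds with constant $p$ and inverse-polynomial $\gamma$.*
2. *For the Curie–Weiss model, $J_{ij}=1/N$ and $h_i=0$, GA is polynomial in $N$ and $1/\delta$. This holds for both the shallow MADE and the shared-weight network.*

*The constants and the degrees of the polynomials depend on $\beta_L$.*

*Proof of 1.* We estimate each local field from the spins already generated, as in random-order algorithms for dense Max-Cut [26]. Let $\omega$ be the order. For the spin $i=\omega(k+1)$, choose

$$z_i=\beta h_i+\beta\,\frac{N-1}{k}\sum_{j\le k}J_{i\omega(j)}\sigma_{\omega(j)}, \tag{13}$$

omitting the second term if $k=0$. These weights have $\ell_1$ norm at most $2\beta$.

Let $\beta X_k$ be the difference between $z_i$ and the full local field $\beta(h_i+\sum_jJ_{ij}\sigma_j)$. The KL divergence between single spins in fields $z$ and $z'$ is at most $(z-z')^2/2$. By convexity, conditioning on all other spins, rather than only the earlier ones, can only increase each term in the chain rule for KL. Hence

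$$\mathrm{KL}(\pi_\beta\,\|\,q)\le\frac{\beta^2}2F(\omega)^2,\qquad F(\omega)^2=\sum_{k=0}^{N-1}\pi_\beta[X_k^2].$$

For fixed $\sigma$ and $i$, $X_k$ is the error of the mean of $k$ numbers in $[-1,1]$ sampled without replacement. Thus $\mathbb E_\omega X_k^2\le1/k$ for $k\ge1$, while $X_0^2\le1$. This gives $\mathbb E_\omega F^2\le2+\log N$.

One order must work at all temperatures, so we also need concentration. Suppose that $\omega'$ differs from $\omega$ at the set of positions $I$. Then $|X_k-X_k'|\le4$ if $k+1\in I$. Otherwise $|X_k-X_k'|\le\frac2k|I\cap[1,k]|$, with no change if $k=0$.

Assume $F(\omega)>0$ and put $u_k=\pi_\beta[X_k^2]^{1/2}/F(\omega)$, so that $\|u\|_2=1$. The Cauchy–Schwarz and triangle inequalities give

$$F(\omega)-F(\omega')\le\sum_ku_k\,\pi_\beta[(X_k-X_k')^2]^{1/2}\le\sum_{j\in I}\alpha_j,\qquad\alpha_j=4u_{j-1}+2\sum_{k\ge j}\frac{u_k}k .$$

The dual form of Hardy's inequality gives $\|\alpha\|_2\le8$.

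We now use Talagrand's inequality for uniform permutations [27, Theorem 5.1]. For any set $\mathcal A$ of permutations, it states that $\mathbb P(\mathcal A)\,\mathbb P(d_{\mathcal A}\ge x)\le e^{-x^2/16}$, where

$$d_{\mathcal A}(\omega)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\omega'\in\mathcal A}\ \sum_{j:\,\omega(j)\ne\omega'(j)}\alpha_j .$$

The set $\mathcal A=\{F^2\le4+2\log N\}$ has probability at least $1/2$, and the previous bound gives $F\le\sqrt{4+2\log N}+8d_{\mathcal A}$. Taking $x^2=32\log N$ shows that $F^2=O(\log N)$, except with probability $2N^{-2}$. A union bound over the schedule gives $\epsilon=O(\log N)$. Condition (A) follows from (7), so Corollary 1 applies.

*Proof of 2.* Here the order is irrelevant, and (13) is already a shared-weight network. For that network $\kappa\le N$, because the spin correlations are nonnegative. It remains to verify (C). We do so with $p=1/4$, for every $s$.

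The Hubbard–Stratonovich transformation writes $\pi_\beta=\frac12(\pi_++\pi_-)$. Here $\pi_\pm=\int_0^\infty\mu_{\pm h}\,\nu(h)\,dh$, the measure $\mu_h$ is the product measure in the uniform field $h$, and $\nu(h)\propto e^{-Nh^2/2\beta}\cosh^Nh$.

The density $\nu$ is unimodal, with mode $h_0\le\beta$, and $(\log\nu)'\le-1$ for $h\ge2\beta$. So the mass beyond any point $h$, on the side away from $h_0$, is at most $c_\beta\nu(h)$, with $c_\beta=2\beta+1$. By Fubini's theorem, every smooth bounded $f$ satisfies

$$\nu\big[|f-f(h_0)|\big]\le c_\beta\,\nu\big[|f'|\big].$$

Let $\pi_\beta(A)\le1/4$ and $f(h)=\mu_h(A)$. Then

$$|f'|=\Big|\operatorname{Cov}_{\mu_h}\Big(\mathbf 1_A,\sum_i\sigma_i\Big)\Big|\le2Nf(1-f).$$

Since $0\le f\le1$, we obtain $\operatorname{Var}_\nu f\le\nu[|f-f(h_0)|]\le2Nc_\beta\,\nu[f(1-f)]$. As $\pi_+(A)\le1/2$,

$$\tfrac12\pi_+(A)\le\operatorname{Var}_{\pi_+}\mathbf 1_A=\nu[f(1-f)]+\operatorname{Var}_\nu f\le(1+2Nc_\beta)\,\nu\big[\operatorname{Var}_{\mu_h}\mathbf 1_A\big].$$

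The same holds for $\pi_-$. Average the two bounds and apply the Efron–Stein inequality to each product measure. Removing the conditioning on the field can only increase an expected conditional variance, so

$$\pi_\beta(A)\le2(1+2Nc_\beta)\sum_i\pi_\beta\big[\operatorname{Var}(\mathbf 1_A\mid\sigma_j,\ j\ne i)\big]\le4N(1+2Nc_\beta)\,Q_\beta(A).$$

Thus (C) holds with $\gamma=\Omega(N^{-2})$. ∎

For general Hamiltonians, some condition on light metastable sets is unavoidable.

**Proposition 2.** *For $\tau\in\{\pm1\}^N$, let $H_\tau(\sigma)=-\max\{0,\tau\cdot\sigma-N/2\}$, with target $\beta=2$. The shallow MADE with $\Lambda=3$ has polynomial $\kappa$ and $\epsilon=O(\log N)$. Yet any algorithm that accesses $H_\tau$ only by evaluating it, and samples within total variation distance $1/2$ for every $\tau$, needs $e^{\Omega(N)}$ evaluations.*

*Proof.* The bound on $\kappa$ is (7). We have $\pi_\beta\le2\bar\pi$, where $\bar\pi\propto1+e^{\beta(\tau\cdot\sigma-N/2)}$ is a mixture of two product measures. Choose $z_1=0$ and

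$$z_i=\frac{\beta}{\tanh\beta}\,\frac{\tau_i}{i-1}\sum_{j<i}\tau_j\sigma_j .$$

For $i\ge2$ and under either product measure, the mean of $z_i$ is the true field and its variance is $O(1/i)$. By convexity, $\mathrm{KL}(\bar\pi\|q)=O(\log N)$. It follows that

$$\mathrm{KL}(\pi_\beta\|q)\le\log2+2\,\bar\pi\big[\log_+(\bar\pi/q)\big]\le\log2+2\,\mathrm{KL}(\bar\pi\|q)+2=O(\log N).$$

At $\beta=2$, the set $\{H_\tau=0\}$ has weight at most $(e/\cosh2)^N\to0$. For uniform $\tau$, a fixed configuration has $H_\tau<0$ with probability at most $e^{-N/8}$. Compare the algorithm with a run in which every evaluation returns zero. After $t$ evaluations, its output has $H_\tau<0$ with probability at most $(t+1)e^{-N/8}$. ∎

## V. Conclusions

Under conditions (A)–(C), feedback in Global Annealing is harmless. Sampling errors add along the schedule instead of multiplying, and an accurate population determines the network up to a constant factor on every configuration. The network can therefore give the correct weight to states that no member of the population occupies. Swapping or resampling existing configurations cannot do this, which explains the separation from Parallel Tempering and Population Annealing.

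The results have several limits:

- The polynomials have high degree and are not practical prescriptions.
- Only one layer of the network is trained.
- Both separating models are solvable by decimation, and GA is given a suitable order of the spins. The lower bounds do not cover cluster updates.
- Local moves enlarge the range of our guarantee, but we have not proved that they are necessary.
- We make no claim about three-dimensional spin glasses, where we expect the error of a shallow MADE to be extensive.

For such systems, Theorem 1 suggests a concrete goal: to find well-conditioned inputs for which the representation error is small compared with the weight of the lightest relevant state.
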